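# Publishing Unattributed Databases with Differential Privacy Through Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an entire database, stripped of the names of its individuals, can be published under node-level differential privacy almost as accurately as it can be anonymized by suppression. Call a database *k-automorphic* if it has an automorphism whose cycles all have length at least $k$. For relations of bounded arity, we give a single $(\epsilon,\delta)$-differentially private mechanism with the following guarantee. If suppressing $t$ of the $n$ individuals makes the input $k$-automorphic, then the output is, in expectation, within $t+\theta n$ node edits of a copy of the input. For fixed $\epsilon,\theta>0$, it suffices that $k$ be polylogarithmic in the size of the database and in $1/\delta$. Conversely, for small $\delta$, no mechanism can improve on the best such $t$ by more than $\theta n$ once a random sensitive column of $O(\log k)$ bits is added, even if it knows the rest of the database. The results are information-theoretic, and the mechanism is not efficient.

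## 1 Introduction

The accuracy possible under differential privacy [7] depends on what the analyst is willing to forget. Hay, Rastogi, Miklau and Suciu [12] showed that a histogram can be released much more accurately if it is *unattributed*, meaning that the counts are reported without their bucket names. Their main example was the degree sequence of a graph, and they asked how far their approach extends beyond histograms.

An analyst usually wants more than the degrees. Consider the owner of a social network who wishes to publish the network itself, with every edge and attribute but with no names.

One option is to anonymize it. The owner suppresses individuals until everyone who remains is structurally indistinguishable from $k-1$ others [11, 20, 22]. This preserves all the data about the remaining individuals, but it is not differentially private. One new individual can split every class of look-alikes, and so change the decision about whom to suppress throughout the network.

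Another option is to select a nearby anonymous network with the exponential mechanism [19]. This is private, but there are too many candidates. A graph that is invariant under a permutation with cycles of length $k$ still has about $n^2/2k$ free bits. The usual error bound is therefore vacuous unless $k$ is nearly $n$.

We show that the privacy of the second option can be combined with nearly the accuracy of the first, already for polylogarithmic $k$.

**Overview of Approach.** The mechanism has three ingredients.

First, symmetry serves as a consistency constraint. The candidate outputs are databases invariant under a fixed permutation with long cycles. Each fact in a candidate is then repeated many times, so a small random sample of individuals witnesses all of it.

Second, a candidate is scored by fitting the input into it. Unfilled positions are charged heavily enough that a poorly filled cycle is better omitted.

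Third, the candidates receive data-dependent weights. We cannot simply count each well-filled candidate once, because one individual can make exponentially many candidates available. Nor can we count all the ways to fit the input, because one individual can change that number by a factor of order $n$. We use the *entropy of the fit on a random sample of individuals*. It is large enough to tell candidates apart, yet any one individual has little effect on it.

**Publishing tasks.** We study two tasks. For an **unattributed database**, everything is private, and a neighboring input may change every tuple that involves one individual. For a **database with a sensitive column**, the mechanism knows the database and must protect only one additional attribute. Our upper bound is for the first task and our lower bound is for the second.

**Contributions.** Let $A_k(D)$ be the least number of suppressions that make $D$ $k$-automorphic. Fix the arity and $\epsilon,\theta>0$. Let $N$ be the size of the database in bits, and let $\delta=1/\mathrm{poly}(N)$.

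1. For some $k=\mathrm{polylog}(N)$, one node-private mechanism has expected error at most $A_k(D)+\theta n$ on every database $D$ (Theorems 1 and 2). No sparsity or generative model is assumed.
2. After a random column of $O(\log\log N)$ bits is added to $D$, every mechanism that protects the column has expected error at least $A_k(D)-\theta n$. The same bound holds for the number of suppressions needed to give each individual just one look-alike (Theorem 3).
3. Suppose a worst-case $b$-bit column is added to $D$. For all but $O(\log\log N)$ widths $b\le n$, the optimal costs of differential privacy, $k$-automorphism and 2-anonymity agree to within $3\theta n$ (Corollary 2).

These results do not say that an anonymized database is safe to release. They say that its existence allows a different, private release of similar quality.

## 2 Background

A *database* of arity $r$ is a map $D:V^r\to\Sigma$, where $V$ is a finite set of individuals and $\Sigma$ is a finite alphabet with $|\Sigma|\ge2$. Tuples may repeat individuals, so this covers attributes and any collection of relations of arity at most $r$. A table has $r=1$, and an attributed graph has $r=2$. The input has $n=|V|\ge2$ individuals, where $n$ is public, and its size is $N=n^r\log|\Sigma|$. We write $\log$ for the base-2 logarithm.

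The restriction of $D$ to $W\subseteq V$ is $D[W]$. An isomorphism is a bijection of individuals that preserves the value of every tuple, and $\mathrm{Aut}(D)$ is the group of automorphisms of $D$.

**Definition 2.1 (Error).** Let $|D|$ denote the number of individuals in $D$. The distance $\mathrm{dist}(D,Y)$ is the minimum of $(|D|-|W|)+(|Y|-|W'|)$ over all $W,W'$ with $D[W]\cong Y[W']$. The error of a mechanism $M$ on $D$ is $\mathbb E\,\mathrm{dist}(D,M(D))$.

Thus error counts the individuals who must be deleted or inserted. All tuples among the others must be exactly right.

**Example 1.** Let $D(u,v)$ record whether $u$ and $v$ fall in the same bucket. The isomorphism type of $D$ is the unattributed histogram of [12]. The distance between two such databases is the $L_1$ distance between their sorted counts.

### 2.1 Differential Privacy

Databases $D,D'$ on $V$ are *neighbors* if they have the same restriction to $V\setminus\{v\}$ for some $v$. For graphs, this gives node privacy [13].

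**Definition 2.2.** A mechanism $M$ is $(\epsilon,\delta)$-differentially private if, for all neighbors $D,D'$ and all sets $\mathcal Y$ of outputs,
$$\Pr[M(D)\in\mathcal Y]\le e^\epsilon\Pr[M(D')\in\mathcal Y]+\delta.$$

### 2.2 Anonymity

**Definition 2.3.** A database is *$k$-automorphic* if it has an automorphism all of whose cycles have length at least $k$. It is *2-anonymous* if no individual is fixed by every automorphism. The empty database has both properties.

We write $A_k(D)$ for the minimum of $n-|W|$ such that $D[W]$ is $k$-automorphic, and $A_*(D)$ for the minimum such that $D[W]$ is 2-anonymous.

For tables, being $k$-automorphic is ordinary $k$-anonymity [20] with respect to all columns. For graphs, it is the cyclic form of $k$-automorphism [22], and it includes disjoint unions of $k$ isomorphic graphs [4]. Clearly $A_*(D)\le A_k(D)$ for $k\ge2$.

**Example 2.** Let $D$ be a hexagon on individuals $1,\dots,6$, together with a seventh individual adjacent to 1 and 2. Once the seventh is suppressed, a rotation is an automorphism with one cycle of length 6. Here $A_6(D)=1$.

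## 3 Unattributed databases

Fix $0<\epsilon,\theta\le1$ and $0<\delta\le\epsilon/4$. Set
$$\beta=\frac{\epsilon}{40r},\qquad \lambda=\ln(3n^4+1),\qquad \rho=\frac{\theta\beta}{4\lambda},$$
and let $k$ be any integer with
$$k\ \ge\ \max\Big\{\frac{2r^2}{\rho^r}\ln\big(4(2n)^{2r}\ln|\Sigma|\big),\ \ \frac2\beta\ln\frac{2n^2}{\delta}\Big\}.\tag{1}$$
For fixed $r$, the least such $k$ is
$$O\Big(\Big(\frac{\log n}{\epsilon\theta}\Big)^r\log N+\frac1\epsilon\log\frac1\delta\Big).$$

We start from a public catalog of disjoint cycles, with $n$ cycles of each length $\ell$ in the range $k\le\ell\le2n$. It has at most $2n^2$ cycles and at most $3n^3$ points, which we call *positions*. Let $\tau$ advance every position one step around its cycle.

A *candidate* is a $\tau$-invariant database $Y$ on a union of catalog cycles. That set of cycles is its *layout*.

A *placement* of $D$ in $Y$ is an isomorphism $\psi$ from some $D[W]$ onto a restriction of $Y$. We put $\psi(u)=\bot$ for $u\notin W$, and call the unoccupied positions of $Y$ *holes*. Define
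$$\mathrm{cost}(Y,\psi)=(n-|W|)+8r\cdot(\text{number of holes}).$$
This is at least $\mathrm{dist}(D,Y)$.

The pair $(Y,\psi)$ is *admissible* if each of its cycles, of length $\ell$ say, has at most $\ell/(2r)$ holes. A cycle is *weak* if it has more than $\ell/(4r)$ holes. A pair with no weak cycle is *safe*. Let $\mathcal P_D$ be the finite set of admissible pairs. It always contains the empty pair.

**Example 3.** Continue Example 2 with $k=6$, ignoring (1), and let $Y$ be a hexagon on one catalog cycle. Placing individuals $1,\dots,6$ gives a safe pair of cost 1. Placing only $1,\dots,5$ gives an admissible pair of cost 18 whose cycle is weak. Removing that cycle lowers the cost to 7.

Let $S\subseteq V$ contain each individual independently with probability $\rho$, and let $\psi_S$ be the restriction of $\psi$ to $S$. A random pair $(Y,\Psi)$ is always taken to be independent of $S$. Entropy $H$ is measured in nats in this section.

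The first proposition says that the sample nearly determines the candidate. (All proofs are in the Appendix.)

**Proposition 1.** *Fix $D$. For every random pair $(Y,\Psi)$ in $\mathcal P_D$, with layout $C$, we have $H(Y\mid C,\Psi_S,S)\le1$.*

### 3.1 Constrained Selection: Computing $\overline M$

For $\mathcal Q\subseteq\mathcal P_D$, define the *weight* $Z(\mathcal Q)$ by
$$\ln Z(\mathcal Q)=\max\big[\,H(Y,\Psi_S\mid S)-\beta\,\mathbb E\,\mathrm{cost}(Y,\Psi)\,\big].\tag{2}$$
The maximum is over all distributions of $(Y,\Psi)$ on $\mathcal Q$, and $Z(\emptyset)=0$. The weight is monotone in $\mathcal Q$. It is not a measure on pairs, but it is a measure on candidates.

**Proposition 2.** *If $\mathcal Q=\bigcup_i\mathcal Q_i$, then $Z(\mathcal Q)\le\sum_iZ(\mathcal Q_i)$. Equality holds if no candidate occurs in two of the parts. In that case, mixing maximizers for the parts in proportion to $Z(\mathcal Q_i)$ gives a maximizer for $\mathcal Q$.*

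For a set $\mathcal Y$ of candidates, let $\mathcal P_D(\mathcal Y)$ consist of the admissible pairs with $Y\in\mathcal Y$. Our mechanism $\overline M$ outputs a candidate according to
$$\Pr[\overline M(D)\in\mathcal Y]=\frac{Z(\mathcal P_D(\mathcal Y))}{Z(\mathcal P_D)}.$$
No placement is released.

The support of $\overline M(D)$ depends on $D$, which could expose an individual. The next proposition shows that pairs near the boundary of admissibility carry little weight, and that all other pairs survive a change of one individual.

**Proposition 3.** *Let $D,D'$ be neighbors.*

*(i) For each catalog cycle $c$, the pairs of $\mathcal P_D$ in which $c$ is present and weak form a set of weight at most $e^{-\beta k/2}Z(\mathcal P_D)$.*

*(ii) For every $\mathcal Y$, the safe pairs of $\mathcal P_D(\mathcal Y)$ form a set of weight at most $e^{\epsilon/4}Z(\mathcal P_{D'}(\mathcal Y))$.*

**Theorem 1.** *If $k$ satisfies (1), then $\overline M$ is $(\epsilon,\delta)$-differentially private.*

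### 3.2 Utility Analysis: the Accuracy of $\overline M$

**Theorem 2.** *If $k$ satisfies (1), then for every database $D$,*
$$\mathbb E\,\mathrm{dist}(D,\overline M(D))\le A_k(D)+\theta n.$$
*The error is also at most $8r\,\mathrm{dist}(D,D^*)+\theta n$ for every $k$-automorphic database $D^*$.*

In the first bound, the cost of the best anonymization appears with coefficient one. The second bound covers anonymizations that also insert or rewire individuals. The parameter $\theta$ need not be constant: taking $\theta=1/\log n$ keeps $k$ polylogarithmic and makes the additive term $o(n)$.

**Example 4.** Split the individuals into $n/k$ cycles of length $k$, and make an arbitrary decision for each orbit of pairs about whether its pairs are edges. Then rewire any $t$ whole cycles arbitrarily. The mechanism is told neither the cycles nor which of them were rewired. It reproduces the graph with error at most $tk+\theta n$, although the graph can carry about $n^2/2k$ bits of information.

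## 4 Databases with a sensitive column

No lower bound can hold at a single database, since a mechanism may ignore its input and print that database. We therefore add a small secret.

For $x:V\to\{0,1\}^B$, let $D\oplus x$ be the database that gives the tuple $u=(u_1,\dots,u_r)$ the value $(D(u),x(u_1))$. A *column mechanism* $M$ may depend arbitrarily on $D$. It takes $x$ as input, and needs to be private only with respect to changing one value $x(v)$.

### 4.1 Constrained Inference: Finding an Automorphism

Let $k\ge5$, and fix a prime $p$ with $k\le p\le2k$. For each $W\subseteq V$, fix a Sylow $p$-subgroup of $\mathrm{Aut}(D[W])$, and let $F(W)$ be its set of fixed points.

Almost all individuals of $W$ outside $F(W)$ can be anonymized. Those inside $F(W)$ can be re-identified with little side information.

**Proposition 4.** *For every $W\subseteq V$:*

*(i) $A_k(D)\le n-|W|+|F(W)|+n/k$;*

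*(ii) the elements of $\mathrm{Aut}(D[W])$ have at most $(4k)^n$ distinct restrictions to $F(W)$.*

### 4.2 Utility Analysis: the Accuracy of Any Mechanism

By part (ii), a release that reproduces $W$ reveals the column on $F(W)$, up to $O(n\log k)$ bits. Privacy therefore forces $F(W)$ to be small, and part (i) then supplies an anonymization.

**Theorem 3.** *Let $D$ be any database, let $k\ge5$, and let $x$ be a uniformly random column of $B\ge1$ bits.*

*(i) Every $(\epsilon',\delta')$-differentially private column mechanism $M$ satisfies*
$$\mathbb E\,\mathrm{dist}(D\oplus x,M(x))\ \ge\ A_k(D)-n\Big(\frac{\log k+6+2\epsilon'}{B}+2\delta'+\frac1k\Big).$$

*(ii) The cost of 2-anonymity satisfies*
$$\mathbb E\,A_*(D\oplus x)\ \ge\ A_k(D)-n\Big(\frac{4(\log k+3)}{B}+\frac1k\Big).$$

For the two corollaries, take $\epsilon,\delta,\theta,k$ as in Section 3. Let $\epsilon'\ge\epsilon$ and $\delta\le\delta'\le\theta/8$, and put
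$$B=\lceil 8(\log k+3+\epsilon')/\theta\rceil.$$
Both subtracted terms in Theorem 3 are then at most $\theta n$. If $r,\epsilon,\epsilon',\theta$ are fixed, $\delta=1/\mathrm{poly}(N)$, and $k$ is minimal, then $B=O(\log\log N)$.

**Corollary 1.** *For every $D$ and every $(\epsilon',\delta')$-differentially private column mechanism $M$, with $x$ a uniformly random $B$-bit column,*
$$\mathbb E\,\mathrm{dist}(D,\overline M(D))\le\mathbb E\,\mathrm{dist}(D\oplus x,M(x))+2\theta n.$$

This compares two slightly different inputs. The next statement makes the comparison on the same inputs.

**Corollary 2.** *Let $k$ satisfy (1) for the alphabet $\Sigma\times\{0,1\}^n$, and fix $D$. For $0\le b\le n$, consider the following four quantities, each in the worst case over $b$-bit columns $x$:*

1. *the cost $A_k(D\oplus x)$ of $k$-automorphism;*
2. *the cost $A_*(D\oplus x)$ of 2-anonymity;*
3. *the error of $\overline M$ on $D\oplus x$;*
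4. *the error of a minimax $(\epsilon',\delta')$-differentially private column mechanism for $D$.*

*For all but at most $2B/\theta$ values of $b$, the four quantities lie in a common interval of length $3\theta n$.*

The widths of interest are $b\le\log n$, since a wider column can make every individual unique. In the regime above, with $N=\mathrm{poly}(n)$, the exceptions are a vanishing fraction of these widths. At every other width, making the structure public or weakening privacy to 2-anonymity saves at most $3\theta n$.

## 5 Related work

Unattributed histograms were introduced by Hay et al. [12]. Their optimal worst-case $L_1$ error was determined through the work of Blocki et al. [1], Suresh [21] and Manurangsi [16]. For that task, those specialized mechanisms are efficient and have better error bounds than ours.

The closest earlier results connect anonymity to privacy for tables. Chaudhuri and Mishra [3] studied when sampling is private. Li, Qardaji and Su [15] showed that sampling followed by a safe form of $k$-anonymization is differentially private, and Gehrke et al. [9] proved a related theorem for crowd-blending privacy. The case $r=1$ of our upper bound follows, with a smaller $k$, from thresholding noisy counts [14]. In these results, membership in a crowd is determined by an individual's own record. In a graph it depends on which other individuals are retained. We are not aware of a published analogue of Theorem 2 for $r\ge2$, or of Theorem 3.

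Structural anonymity was developed in [4, 11, 22]. Cohen and Nissim [5] showed that $k$-anonymous outputs can still allow individuals to be singled out. Epasto et al. [8] compare anonymity with differential privacy for sparse labeled graphs. Work on node privacy includes the release of statistics [13] and of fitted block models [2], which do not reproduce the individual edges of the input.

Several of our tools are borrowed. The mechanism is a variant of the exponential mechanism [19], written through the Gibbs variational principle. Proposition 1 is in the spirit of sample compression, and the average entropy of a random subset of coordinates goes back to Han [10]. Mutual information bounds for private mechanisms are standard; see McGregor et al. [18]. Proposition 4 relies on a theorem of Maróti [17].

## 6 Conclusions

For databases of bounded arity, an automorphism with polylogarithmically long cycles on most individuals is enough for an accurate, differentially private release of the whole database. Once a short random sensitive column is added, such an automorphism of the underlying database is also necessary. Finding an efficient mechanism for natural classes of inputs remains open. Appendix B discusses the parameters and the other limits of the results.

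## References

[1] J. Blocki, A. Datta, and J. Bonneau. Differentially private password frequency lists. In *NDSS*, 2016.

[2] C. Borgs, J. Chayes, and A. Smith. Private graphon estimation for sparse graphs. In *NIPS*, 2015.

[3] K. Chaudhuri and N. Mishra. When random sampling preserves privacy. In *CRYPTO*, 2006.

[4] J. Cheng, A. W.-C. Fu, and J. Liu. K-isomorphism: Privacy preserving network publication against structural attacks. In *SIGMOD*, 2010.

[5] A. Cohen and K. Nissim. Towards formalizing the GDPR's notion of singling out. *PNAS*, 2020.

[6] T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

[7] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[8] A. Epasto et al. Smooth anonymity for sparse graphs. arXiv:2207.06358.

[9] J. Gehrke, M. Hay, E. Lui, and R. Pass. Crowd-blending privacy. In *CRYPTO*, 2012.

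[10] T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 1978.

[11] M. Hay, G. Miklau, D. Jensen, D. Towsley, and P. Weis. Resisting structural re-identification in anonymized social networks. In *VLDB*, 2008.

[12] M. Hay, V. Rastogi, G. Miklau, and D. Suciu. Boosting the accuracy of differentially private histograms through consistency. *PVLDB*, 2010. arXiv:0904.0942.

[13] S. Kasiviswanathan, K. Nissim, S. Raskhodnikova, and A. Smith. Analyzing graphs with node differential privacy. In *TCC*, 2013.

[14] A. Korolova, K. Kenthapadi, N. Mishra, and A. Ntoulas. Releasing search queries and clicks privately. In *WWW*, 2009.

[15] N. Li, W. Qardaji, and D. Su. On sampling, anonymization, and differential privacy: Or, k-anonymization meets differential privacy. In *ASIACCS*, 2012.

[16] P. Manurangsi. Tight bounds for differentially private anonymized histograms. In *SOSA*, 2022.

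[17] A. Maróti. On the orders of primitive groups. *Journal of Algebra*, 258:631–640, 2002.

[18] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. In *FOCS*, 2010.

[19] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[20] L. Sweeney. k-anonymity: A model for protecting privacy. *IJUFKS*, 2002.

[21] A. Theertha Suresh. Differentially private anonymized histograms. In *NeurIPS*, 2019.

[22] L. Zou, L. Chen, and M. T. Özsu. K-automorphism: A general framework for privacy preserving network publication. *PVLDB*, 2009.

## Appendix A: Notational Conventions

| Symbol | Meaning |
|---|---|
| $n,\ r,\ N$ | Number of individuals, arity, size in bits |
| $D\oplus x$ | Database $D$ with the added column $x$ |
| $A_k,\ A_*$ | Suppressions needed for $k$-automorphism and for 2-anonymity |
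| $(Y,\psi)$ | Candidate and placement |
| $\mathcal P_D$ | Admissible pairs for $D$ |
| $S,\ \rho$ | Random sample of individuals and its rate |
| $Z$ | Weight defined in (2) |
| $F(W)$ | Fixed points of a Sylow $p$-subgroup of $\mathrm{Aut}(D[W])$ |

## Appendix B: Discussion of Main Results

**Unattributed databases.** A logarithmic crowd size is needed even for tables, by a standard argument. Split the individuals into groups of size $\kappa$, and give each group an independent uniform value in $\Sigma$. Suppose that an $(\epsilon,\delta)$-private mechanism has error at most $n/2$ on all such tables.

Then some group's value appears in the output with probability at least $1/2$. If that group's value is resampled, the old value appears with probability at most $2n/|\Sigma|$, because the expected output size is at most $2n$. Group privacy gives
$$\tfrac12\le e^{\kappa\epsilon}\big(2n/|\Sigma|+\kappa\delta\big).\tag{3}$$
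For $|\Sigma|\ge n/\delta$ and small $\delta/\epsilon$, this forces $\kappa=\Omega(\epsilon^{-1}\log(\epsilon/\delta))$. For $\delta=0$, it forces $\kappa\ge\epsilon^{-1}\ln(|\Sigma|/4n)$, which is linear in the record length. So the guarantee of Theorem 2 cannot be achieved in general with pure privacy. We do not know whether the power of $\log n$ in (1) can be lowered.

**Sensitive columns.** The order $\log\log N$ of the width in Corollary 1 is necessary. Take $\epsilon=1$, $\delta=n^{-2}$, $|\Sigma|=n^3$, and large $n$ divisible by $\kappa=\lfloor\ln n\rfloor$. By (3), every private mechanism has error above $n/2$ on one of the tables just described.

A column mechanism that knows this table can release a rounded Laplace histogram of $x$ within each group. Its error is $O(n2^B/\kappa)$, which is $o(n)$ when $B\le\frac12\log\log n$.

**Other notions of anonymity.** Theorem 2 needs a single automorphism with long cycles. We do not know whether large orbits of the full automorphism group suffice for each individual database. Our results also do not cover anonymization that coarsens individual cells and charges for each cell.

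## Appendix C: Proofs

We use the chain rule, Fano's inequality and the source coding bound as in [6]. Condition (1) implies $k\ge2/\rho=8\lambda/(\theta\beta)$. Hence
$$k\ge5r,\qquad \frac1k\le\frac\theta2,\qquad \rho\lambda\le\frac\beta4,\qquad \lambda+1\le\frac{\beta k}4.\tag{4}$$

### C.1 Proof of Proposition 1

Fix an admissible pair $(Y,\psi)$. At least half of each cycle is occupied, so $Y$ has at most $2n$ positions.

Fix an $r$-tuple $a$ of positions of $Y$, and apply a uniformly random power of $\tau$ to it. Each coordinate of the shifted tuple is uniform on its own cycle. Thus the shift avoids all holes with probability at least $1-r\cdot\frac1{2r}=\frac12$.

Choose a maximal family of pairwise disjoint hole-free shifts of $a$, and let $m$ be its size. The family covers at most $rm$ positions, so the random shift meets it with probability at most $r^2m/k$. By maximality, every hole-free shift meets it. Therefore $m\ge k/(2r^2)$.

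Each member of the family lies entirely in $\psi(S)$ with probability at least $\rho^r$, and these events are independent. By a union bound and (1), the probability that some tuple of $Y$ has no shift inside $\psi(S)$ is at most
$$\zeta=(2n)^r e^{-\rho^rk/(2r^2)}\le\frac1{4(2n)^r\ln|\Sigma|}.$$

Outside this event, $Y$ can be recovered from $C$, $\psi_S$ and the fixed database $D$. Indeed, for each tuple $a$ we find $u\in S^r$ with $\psi(u)$ a shift of $a$, and then $Y(a)=D(u)$.

Since $(Y,\Psi)$ is independent of $S$, this decoder fails on the random pair with probability at most $\zeta$. There are at most $|\Sigma|^{(2n)^r}$ candidates with a given layout. Fano's inequality gives
$$H(Y\mid C,\Psi_S,S)\le\ln2+\zeta(2n)^r\ln|\Sigma|\le\ln2+\tfrac14\le1.\qquad\square$$

### C.2 Proof of Proposition 2

Take a random pair in $\mathcal Q$. Let $J$ be the first index whose part contains it, and let $q_i=\Pr[J=i]$. Conditioned on $J=i$, the pair is still independent of $S$. We have
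$$H(Y,\Psi_S\mid S)\le H(J)+\sum_iq_i\,H(Y,\Psi_S\mid S,J=i),$$
with equality if $J$ is a function of $Y$. Hence the objective in (2) is at most
$$\sum_{i:\,q_i>0}q_i\ln\frac{Z(\mathcal Q_i)}{q_i}\le\ln\sum_iZ(\mathcal Q_i),$$
by Jensen's inequality.

If no candidate occurs in two parts, then $J$ is a function of $Y$. The stated mixture then makes every inequality an equality. $\square$

### C.3 Proof of Proposition 3

*(i)* Let $c$ have length $\ell$. Take a maximizer $(Y,\Psi)$ for the set in question, which we may assume is nonempty. Remove $c$ from $Y$ and unplace its occupants. This gives a random admissible pair $(Y^-,\Psi^-)$.

At most $\ell$ individuals become unplaced, and more than $\ell/(4r)$ holes disappear. The cost therefore falls by at least $2\ell-\ell=\ell$.

To bound the loss of entropy, use the chain rule:
$$H(Y,\Psi_S\mid S)\le H(Y^-,\Psi^-_S\mid S)+H(\Psi_S\mid\Psi^-_S,S)+H(Y\mid Y^-,\Psi_S,S).$$
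The layout of $Y$ is that of $Y^-$ together with the fixed cycle $c$. So the last term is at most 1 by Proposition 1.

For the middle term, list the pairs $(u,\Psi(u))$ with $u\in S$ and $\Psi(u)\in c$, followed by a stop symbol. This is a prefix-free encoding over an alphabet of size at most $3n^4+1=e^\lambda$. Because $S$ is independent of $\Psi$, its expected length is at most $\rho\ell+1$. The middle term is thus at most $(\rho\ell+1)\lambda$.

By (4), the total loss of entropy is at most $\rho\lambda\ell+\lambda+1\le\beta\ell/2$. Removing $c$ therefore raises the objective in (2) by at least $\beta\ell/2\ge\beta k/2$. The new objective is at most $\ln Z(\mathcal P_D)$, which proves (i).

*(ii)* Suppose that $D$ and $D'$ agree away from $v$. Take a maximizer $(Y,\Psi)$ over the safe pairs of $\mathcal P_D(\mathcal Y)$, again assuming there is one. Obtain $\Psi'$ by setting $\Psi'(v)=\bot$.

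This is a placement of $D'$ in $Y$. A cycle of length $\ell$ now has at most $\ell/(4r)+1\le\ell/(2r)$ holes, so $(Y,\Psi')$ lies in $\mathcal P_{D'}(\mathcal Y)$.

The cost rises by at most $8r+1\le9r$. The entropy falls by at most $H(\Psi_S\mid\Psi'_S,S)$. This is at most $\rho\lambda$, since nothing is lost unless $v\in S$, and $\Psi(v)$ takes at most $e^\lambda$ values. The objective therefore falls by at most
$$9r\beta+\rho\lambda\le10r\beta=\epsilon/4.\qquad\square$$

### C.4 Proof of Theorem 1

Every admissible pair is safe or has a weak cycle. There are at most $2n^2$ cycles, and $2n^2e^{-\beta k/2}\le\delta$ by (1). Monotonicity and Propositions 2 and 3 give, for all neighbors $D,D'$ and all $\mathcal Y$,
$$Z(\mathcal P_D(\mathcal Y))\le e^{\epsilon/4}Z(\mathcal P_{D'}(\mathcal Y))+\delta Z(\mathcal P_D).\tag{5}$$

Exchange $D$ and $D'$ in (5), and let $\mathcal Y$ contain every candidate. This yields
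$$(1-\delta)Z(\mathcal P_{D'})\le e^{\epsilon/4}Z(\mathcal P_D).$$
Dividing (5) by $Z(\mathcal P_D)$ now gives
$$\Pr[\overline M(D)\in\mathcal Y]\le\frac{e^{\epsilon/2}}{1-\delta}\Pr[\overline M(D')\in\mathcal Y]+\delta.$$
Finally, $1/(1-\delta)\le e^{2\delta}\le e^{\epsilon/2}$, because $\delta\le\epsilon/4\le1/4$. $\square$

### C.5 Proof of Theorem 2

Let $c^*$ be the least cost of an admissible pair. We first show that the error is at most $c^*+\theta n$. If $k>2n$, only the empty pair exists and this is immediate. So assume $k\le2n$.

By Proposition 2, there is a maximizer $(Y,\Psi)$ for $\mathcal P_D$ in which $Y$ has the law of $\overline M(D)$. A point mass on a cheapest pair has objective $-\beta c^*$. Therefore
$$\beta\,\mathbb E\,\mathrm{cost}(Y,\Psi)\le\beta c^*+H(Y,\Psi_S\mid S).$$

The layout $C$ has at most $2n/k$ cycles, so $H(C)\le(2n/k)\ln(2n^2+1)\le\rho n\lambda$. Also $H(\Psi_S\mid S)\le\lambda\,\mathbb E|S|=\rho n\lambda$, and $1\le2n/k\le\rho n\lambda$. With Proposition 1, these give
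$$H(Y,\Psi_S\mid S)\le H(C)+H(\Psi_S\mid S)+1\le3\rho n\lambda\le\theta\beta n.$$
Distance is at most cost, so the error is at most $c^*+\theta n$.

It remains to bound $c^*$. If $D[W]$ is $k$-automorphic, copy the cycles of its automorphism onto catalog cycles. The resulting pair has no holes, so $c^*\le A_k(D)$.

For a $k$-automorphic $D^*$, an optimal common restriction gives a placement of $D$ in $D^*$ of cost at most $8r\,\mathrm{dist}(D,D^*)$. Remove the weak cycles, which only lowers the cost. At most $n$ cycles remain, each of length between $k$ and $2n$, so they can be copied onto the catalog. Hence $c^*\le8r\,\mathrm{dist}(D,D^*)$. $\square$

### C.6 Proof of Proposition 4

We use the following published result.

**Theorem 4** (Maróti [17, Corollary 1.5]). *Let $d\ge4$. A permutation group of degree $m\ge1$ with no composition factor isomorphic to an alternating group of degree greater than $d$ has order at most $d^{m-1}$.*

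Write $\Gamma=\mathrm{Aut}(D[W])$ and $F=F(W)$, and let $P$ be the chosen Sylow subgroup.

*(i)* Each individual in $W\setminus F$ has a $P$-orbit of size at least $p$. A uniform element of $P$ fixes that individual with probability at most $1/p$. So some $g\in P$ has at most $|F|+n/k$ fixed points.

Suppress these points and $V\setminus W$. On the remaining individuals, $g$ is an automorphism whose cycle lengths are powers of $p$ greater than 1.

*(ii)* Assume $F\ne\emptyset$. Let $\Lambda$ and $K$ be the setwise and pointwise stabilizers of $F$ in $\Gamma$. Since $K$ contains the Sylow subgroup $P$, the prime $p$ does not divide $|\Lambda/K|$.

Thus $\Lambda/K$, which is a permutation group on $F$, has no alternating composition factor of degree $p$ or more. Theorem 4 with $d=p-1$ gives $|\Lambda/K|\le p^n$.

The image $g(F)$ takes at most $2^n$ values as $g$ ranges over $\Gamma$. The elements with a given image form a coset of $\Lambda$, and they have exactly $|\Lambda/K|$ restrictions to $F$. The total is at most $(2p)^n\le(4k)^n$. $\square$

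### C.7 Proof of Theorem 3

In this proof, entropy is measured in bits.

*(i)* Let $Y=M(x)$ and $t=\mathbb E\,\mathrm{dist}(D\oplus x,Y)$. Since $A_k(D)\le n$, we may assume $t\le n$.

We first bound the information in $Y$. Fix $v$ and the other values $x_{-v}$. Let $Q_s$ be the law of $Y$ when $x(v)=s$, and let $Q$ be the average of these laws. For the set $E=\{y:Q_s(y)>2e^{\epsilon'}Q(y)\}$, privacy gives
$$Q_s(E)\le e^{\epsilon'}Q(E)+\delta'\le\tfrac12Q_s(E)+\delta'.$$
So $Q_s(E)\le2\delta'$. Since $Q_s\le2^BQ$ everywhere, the divergence of $Q_s$ from $Q$ is at most $1+2\epsilon'+2\delta'B$. The values $x(v)$ are independent, and hence
$$I(x;Y)\le\sum_vI(x(v);Y\mid x_{-v})\le n(1+2\epsilon'+2\delta'B).$$

Choose sets $W,W'$ attaining $\mathrm{dist}(D\oplus x,Y)$, and let $L=(Y,W,W')$. We have $\mathbb E|Y|\le n+t\le2n$, so $H(W,W'\mid Y)\le3n$. Therefore
$$I(x;L)\le n(4+2\epsilon'+2\delta'B).\tag{6}$$

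Now fix a value of $L$ and one column $x_0$ consistent with it. Any consistent $x$ satisfies
$$(D\oplus x)[W]\cong Y[W']\cong(D\oplus x_0)[W].$$
So $x=x_0\circ g$ on $W$ for some $g\in\mathrm{Aut}(D[W])$. By Proposition 4(ii), the restriction of $x$ to $F(W)$ has at most $(4k)^n$ possible values. Thus
$$H(x\mid L)\le n\log(4k)+B\big(n-\mathbb E|F(W)|\big).$$

Combining this with (6) and $H(x)=Bn$ gives
$$\mathbb E|F(W)|\le n\Big(\frac{\log k+6+2\epsilon'}B+2\delta'\Big).$$
To finish, average Proposition 4(i) over $W$ and use $\mathbb E(n-|W|)\le t$.

*(ii)* For each $x$, choose $W=W(x)$ attaining $A_*(D\oplus x)$. Fix a value of $W$ and write $F=F(W)$.

If $W(x)=W$, a uniform automorphism of $(D\oplus x)[W]$ moves each individual with probability at least $1/2$. So some $g\in\mathrm{Aut}(D[W])$ moves at least half of $F$ and satisfies $x(g(u))=x(u)$ for all $u\in F$.

Fix a restriction $g|_F$ that moves at least half of $F$. The graph with edges $\{u,g(u)\}$, for the moved $u\in F$, has at least $|F|/2$ non-isolated vertices. It therefore has a spanning forest with at least $|F|/4$ edges. So the equalities $x(g(u))=x(u)$ hold for at most $2^{Bn-B|F|/4}$ columns.

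By Proposition 4(ii), at most $(4k)^n2^{Bn-B|F|/4}$ columns have $W(x)=W$. Hence
$$Bn=H(W)+H(x\mid W)\le n+n\log(4k)+Bn-\tfrac B4\,\mathbb E|F(W)|.$$
This gives $\mathbb E|F(W)|\le4n(\log k+3)/B$. Averaging Proposition 4(i) completes the proof. $\square$

### C.8 Proofs of the Corollaries

By the choice of $B$ and $\delta'$, and by (4), the subtracted terms in Theorem 3 are at most $\theta n$. Corollary 1 then follows from Theorems 2 and 3(i).

For Corollary 2, let $a(b)$ be quantity 1. Padding a column with zeros shows that $a(b)$ is nondecreasing, and it lies in $[0,n]$.

For the upper bounds, quantity 2 is at most $a(b)$. Quantity 4 is at most quantity 3, because $x\mapsto\overline M(D\oplus x)$ is an $(\epsilon',\delta')$-private column mechanism. Quantity 3 is at most $a(b)+\theta n$ by Theorem 2.

For the lower bounds, let $b\ge B$. Fix a $(b-B)$-bit column $x_0$ attaining $a(b-B)$, and apply Theorem 3 to $D\oplus x_0$. It shows that quantities 2 and 4 are at least $a(b-B)-\theta n$.

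All four quantities therefore lie in $[a(b)-2\theta n,\ a(b)+\theta n]$, unless $b<B$ or $a(b)-a(b-B)>\theta n$. Within each residue class modulo $B$, the latter happens fewer than $1/\theta$ times. The number of exceptional widths is at most $B+B/\theta\le2B/\theta$. $\square$
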